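\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\Sat}{Sat}

\title[NP-Hardness and Cliques in 0/1-Polytopes]{Parsimonious NP-Hardness Forces Large Cliques in 0/1-Polytopes unless NP Has Small Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $X\subseteq\{0,1\}^d$, let $\omega(X)$ be the clique number of the graph of the polytope $\conv X$.
Bondarenko observed that $\omega$ is superpolynomial for the familiar NP-hard problems, and Kaibel asked whether it can be small.
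We consider parsimonious reductions from SAT, that is, reductions with an efficient bijection from satisfying assignments to solutions, and a wider class that we call faithful.
For each of them there is a constant $C$ with the following property.
If the instances of length at most $n^C$ are mapped to 0/1-polytopes with $\omega\le K$, then SAT has circuits of size $(nK)^{C\log^2 n}$ on inputs of length $n$.
So $\omega$ is superpolynomial unless NP has circuits of quasipolynomial size.
If the assignments can be read off from coordinates of the solutions, no hypothesis is needed.
For unrestricted reductions the statement is false.
It also fails for the rectangle covering number, which can be polynomial for 0/1-polytopes that are NP-hard under nonuniform parsimonious reductions.
\end{abstract}

\maketitle

\section{Introduction}

The decision versions of most problems of combinatorial optimization look as follows.

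\medskip

\textsc{Given} a set $X\subseteq\{0,1\}^d$, a vector $c\in\Z^d$, and a number $\theta\in\Z$.

\textsc{Decide} whether $c^Tx\ge\theta$ for some $x\in X$.

\medskip

As in~\cite{Maksimenko:LP}, we speak of the \emph{problem} $X$.
The points $x\in X$ with $c^Tx\ge\theta$ are the \emph{solutions}.
We write $\omega(X)$ for the largest number of pairwise adjacent vertices of $\conv X$.

V.\,A.~Bondarenko proposed $\omega(X)$ as a measure of the complexity of $X$ \cite{Bondarenko:1995, Bondarenko:2008}.
The evidence is a long list of NP-hard problems with superpolynomial clique numbers.
It includes the travelling salesman, maximum cut, knapsack, set packing, and many others.
These bounds were obtained one problem at a time (see, for instance, \cite{Bondarenko:2008, Bondarenko:2017}),
or were transferred by affine maps between faces of particular polytopes~\cite{Maksimenko:BQP}.
Such proofs do not tell us whether NP-hardness is the cause of the large cliques.

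For general polytopes, A.\,N.~Maksimenko~\cite{Maksimenko:LP} showed that the clique number can be far from the true complexity in both directions.
He also constructed an NP-hard problem with a polynomial rectangle covering number
(see \cite{Maksimenko:2014, Maksimenko:2016} for further results of this kind).
The examples in~\cite{Maksimenko:LP} are not 0/1-polytopes.
The same paper records a question of V.~Kaibel: can an NP-hard problem have a small clique number?

We show that for 0/1-polytopes the answer depends on whether the reduction keeps track of the solutions.
A reduction from SAT is \emph{parsimonious} if it comes with an efficient bijection from the satisfying assignments onto the solutions.
It is \emph{faithful} if the solutions split into nonempty classes, one for each satisfying assignment,
and one can efficiently optimize over a class when its assignment is known.
Neither notion requires the reduction to respect any geometry.

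In Section~\ref{sec:cliques} we give the exact definitions.
We show there that NP-hard problems with $\omega(X)\le 2d+3$ exist if neither the reduction nor the set $X$ is restricted.
We also prove, without any hypothesis, that $\omega$ is superpolynomial when the satisfying assignments are coordinate projections of the solutions.

In Section~\ref{sec:rc} we construct 0/1-polytopes that are NP-hard under a nonuniform parsimonious reduction and have polynomial rectangle covering numbers.
So a parsimonious reduction can destroy this sign of hardness, even inside the cube.

The main result, in Section~\ref{sec:main}, is that it cannot destroy the cliques, unless SAT is easy.
If a faithful reduction maps all instances of length at most $n^C$ to sets $X$ with $\omega(X)\le K$,
then SAT on inputs of length $n$ has circuits of size
\[
 (nK)^{C\log^2 n}.
\]
Here $C$ depends only on the reduction.
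Thus the clique number, introduced as a lower bound for a special class of algorithms, gives an \emph{upper} bound on circuit complexity.
In particular, for faithful reductions the answer to Kaibel's question is negative, unless NP has circuits of quasipolynomial size.
To our knowledge, no lower bound on $\omega$ has been derived before from a worst-case complexity hypothesis.

%
%

\section{Clique Numbers}
\label{sec:cliques}

\subsection{Background}

All logarithms are binary unless a base is shown.
By SAT we mean satisfiability of Boolean circuits.
The \emph{length} $|\varphi|$ of a circuit $\varphi$ is the number of bits in its description; it is at least the number of inputs.
The set of satisfying assignments is denoted by $\Sat(\varphi)$.
A map is \emph{efficient} if it is computed by circuits of polynomial size.
This includes all maps computable in polynomial time.

\begin{definition}
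A \emph{reduction} assigns to each circuit $\varphi$ a set $X_\varphi\subseteq\{0,1\}^d$, a vector $c\in\Z^d$, and a number $\theta\in\Z$.
The map $\varphi\mapsto(c,\theta)$ must be efficient, and the set of solutions
\[
 Y_\varphi=\{x\in X_\varphi \mid c^Tx\ge\theta\}
\]
must be nonempty exactly when $\varphi$ is satisfiable. We put
\[
 \kappa(\ell)=\max\{\omega(X_\varphi) \mid |\varphi|\le\ell\}.
\]
\end{definition}

Usually $X_\varphi$ is a member of a fixed family, such as the sets of tours in complete graphs.
Our lower bounds use no algorithm for recognizing $X_\varphi$.

\begin{definition}
\label{def:types}
A reduction is called
\begin{enumerate}
\item \emph{parsimonious} if there is an efficient map $(\varphi,w)\mapsto x$ which, for each $\varphi$, is a bijection from $\Sat(\varphi)$ onto $Y_\varphi$;
\item \emph{faithful} if each $Y_\varphi$ is partitioned into nonempty \emph{classes} $Y_\varphi(w)$, $w\in\Sat(\varphi)$,
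and there is an efficient map taking $\varphi$, $w\in\Sat(\varphi)$, and $a\in\Z^d$ to a maximizer of $a^Tx$ on $Y_\varphi(w)$;
\item \emph{transparent} if for each $\varphi$ the projection of $Y_\varphi$ to some list of coordinates equals $\Sat(\varphi)$.
\end{enumerate}
\end{definition}

A parsimonious reduction is a faithful one with one-point classes.
The first notion is a one-directional form of the witness-isomorphic reductions of~\cite{Fischer:1997}.
The third corresponds to the solution-preserving reductions of Agrawal and Biswas~\cite{Agrawal:1992}.
Both were introduced to describe what the natural NP-complete problems have in common.

For example, convert a circuit to a 3-CNF by adding a variable for each gate, and apply the textbook reduction to vertex cover~\cite{Garey:1979}.
A solution consists of a satisfying assignment and a choice of one true literal in every clause.
Each class is a product of sets with at most three points, so the reduction is faithful.
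It stays faithful if we first transform the circuit in any efficient way that comes with an efficient bijection from the old satisfying assignments to the new ones.

\subsection{Examples}

We begin with three examples that mark the limits of a general lower bound on $\kappa$.
The first shows that the restriction to 0/1-vectors matters.

\begin{example}
Read a circuit $z$ of length $n$ and an assignment $w$ as integers less than $2^n$, and let
\[
 X_n=\{(t,t^2) \mid t=2^nz+w,\ w\in\Sat(z)\}\subset\Z^2.
\]
The condition $(t-2^nz)(t-2^nz-2^n+1)\le0$ is linear in $(t,t^2)$ and selects the satisfying assignments of $z$.
So SAT reduces parsimoniously to optimization over polygons, and $\omega(X_n)\le3$.
\end{example}

The second shows that some complexity hypothesis is needed.

\begin{example}
Suppose that satisfying assignments can be counted efficiently.
Let $X_\varphi=\{0,1\}^d$ with $d=|\varphi|$, and let the solutions be the points with $\sum_i2^{i-1}x_i\le|\Sat(\varphi)|-1$.
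Map each $w\in\Sat(\varphi)$ to the number of lexicographically smaller satisfying assignments.
This reduction is parsimonious, and $\omega(X_\varphi)=2$.
\end{example}

The third shows that the reduction cannot be arbitrary. Its construction will be used again in Section~\ref{sec:rc}.
For $z\in\{0,1\}^n$, call $\bar z=(z,z,z)$ a \emph{codeword}.
Distinct codewords differ in at least three coordinates.
Given sets $W_z\subseteq\{0,1\}^m$, let
\begin{equation}
\label{eq:XW}
\begin{split}
 X(W)={}&\{(a,y) \mid a\in\{0,1\}^{3n}\text{ is not a codeword},\ y\in\{0,1\}^m\}\\
 &\cup\{(\bar z,y) \mid z\in\{0,1\}^n,\ y\in W_z\}.
\end{split}
\end{equation}
The points of the first kind are \emph{ordinary}, and the others are \emph{special}.
The condition ``$a$ agrees with $\bar z$ in at least $3n$ coordinates'' is a linear inequality, and its set of solutions is $\{\bar z\}\times W_z$.

By a \emph{subcube} we mean a nonempty set obtained from a cube $\{0,1\}^d$ by fixing some coordinates.
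We identify faces with their vertex sets.

\begin{lemma}
\label{lem:faces}
Every nonempty face of $\conv X(W)$ has one of the following forms:
\begin{enumerate}
\item $X(W)\cap(G\times F)$, where $G$ and $F$ are subcubes and $G$ contains a point that is not a codeword;
\item $(\{\bar z\}\times V)\cup(\{\bar z\oplus e_j \mid j\in J\}\times F)$, where $V$ is a face of $\conv W_z$, $F$ is a subcube, and $J\subseteq[3n]$.
Here $V$ or $J$ may be empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the face maximize $c'^Ta+c''^Ty$, and let $G$ and $F$ be the sets of maximizers of the two summands on the whole cubes.
If $G$ contains a point that is not a codeword, the maximum over the cube is attained in $X(W)$, and we get the first form.

Otherwise $G=\{\bar z\}$. Let $(a,y)\in X(W)$ and $a_j\ne\bar z_j$.
Every point of $\{\bar z\oplus e_j\}\times F$ belongs to $X(W)$.
It is strictly better than $(a,y)$, unless $(a,y)$ itself lies in this set.
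This gives the second form.
\end{proof}

\begin{theorem}
\label{th:small}
If $|W_z|\le1$ for all $z$, then $\omega(X(W))\le2d+3$, where $d=3n+m$.
\end{theorem}

\begin{proof}
A face of the first form contains an ordinary point, and a face of the second form contains at most one special point.
So no two special points are adjacent.

Consider an edge with two ordinary ends.
If it has the first form, then $\dim G\le1$, because a square contains at most one codeword. Its ends are then at Hamming distance 1.
If it has the second form, then $|J|\cdot|F|=2$, and the distance is 1 or 2.
Hence the ordinary points of a clique with a given parity of the coordinate sum are pairwise at distance 2.
Equidistant points are affinely independent, so there are at most $d+1$ of each parity.
\end{proof}

Let $W_z$ consist of the lexicographically first satisfying assignment of the circuit $z$, if there is one, padded with zeros to length $m=n$.
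We get an NP-hard problem with a linear clique number.
This answers the literal form of Kaibel's question, but the hardness has been hidden in the recognition of $X(W)$.

Now take a language in UP, so that each input $z$ has at most one witness, and let $W_z$ be the set of witnesses.
Then $X(W)$ is recognizable in polynomial time.
Thus, even for such sets, a superpolynomial lower bound on $\kappa$ for \emph{all} reductions would imply $\mathrm{NP}\ne\mathrm{UP}$.

\subsection{Isolation}

For $x,y\in\{0,1\}^d$, let $[x,y]$ be the smallest subcube containing $x$ and $y$.
A \emph{region} is a set
\[
 Z=\{x\in B \mid f(x)>0\},
\]
given together with a subcube $B$ and an affine function $f$ with integer coefficients.
Its \emph{height} is $H=\max\{1,\max_{x\in\{0,1\}^d}|f(x)|\}$.
The solutions $Y_\varphi$ are the points of $X_\varphi$ in the \emph{initial region}, for which $B=\{0,1\}^d$ and $f(x)=c^Tx-\theta+1$.

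The next lemma is a variant of a standard criterion of adjacency (see, for example, \cite{Babecki:2025}).
It lets us find edges without knowing anything about $X$ outside a region.

\begin{lemma}
\label{lem:edge}
Let $X\subseteq\{0,1\}^d$, let $Z$ be a region, and let $x\ne y$.
If $X\cap Z\cap[x,y]=\{x,y\}$, then $x$ and $y$ are adjacent in $\conv X$.
\end{lemma}

\begin{proof}
Otherwise some point of the segment between $x$ and $y$ is a convex combination, with positive coefficients, of other points of $X$.
All these points lie in $[x,y]\subseteq B$.
The function $f$ is positive on the segment, so it is positive at one of them.
\end{proof}

Put $D=5d^2$. Choose $u\in[4d]^d$ and integers $e$, $\tau$ with $0\le e\le\log H$ and $D\le\tau<3D$.
The region $Z'$ with the same subcube $B$ and the function
\[
 f'(x)=Df(x)+2^e(u^Tx-\tau)+1
\]
is called a \emph{refinement} of $Z$.
If $f(x)\le0$, then $f'(x)\le1-2^ed^2\le0$. Therefore $Z'\subseteq Z$.
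The height of $Z'$ is at most $25d^2H$.
In a \emph{random} refinement, $u$, $e$, and $\tau$ are uniform and independent.
We say that $Z'$ \emph{isolates} a set $Y$ if $|Y\cap Z'|=1$.

The following lemma uses the argument of Mulmuley, Vazirani, and Vazirani~\cite{Mulmuley:1987}, with a gap as in~\cite{Beier:2006}.

\begin{lemma}
\label{lem:isolation}
Let $Z$ be a region of height $H$, and let $L\ge10d^2(\log H+1)$.
Suppose that each of the sets $Y_1,\dots,Y_\nu\subseteq\{0,1\}^d$ meets $Z$.
With probability at least $1/(3L)$, a random refinement of $Z$ isolates at least $\nu/(4L)$ of them.
\end{lemma}

\begin{proof}
Consider one of the sets, say $Y$. Let $\mu\ge1$ be the maximum of $f$ on $Y\cap B$. Put $e=\lfloor\log\mu\rfloor$ and
\[
 g(x)=2^{-e}Df(x)+u^Tx.
\]
The maximum $g^*$ of $g$ on $Y\cap B$ satisfies $D\le g^*<3D$.
For $\tau=\lfloor g^*\rfloor$ the refinement is $Z'=\{x\in B \mid g(x)\ge\tau\}$, and it meets $Y$.

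Suppose that $Y\cap Z'$ contains two points, and that they differ in the coordinate $s$.
Then the maxima of $g$ on $Y\cap B\cap\{x_s=1\}$ and on $Y\cap B\cap\{x_s=0\}$ differ by less than 1.
When the other entries of $u$ are fixed, this difference equals $u_s$ plus a constant.
So at most two of the $4d$ values of $u_s$ are possible.
Summing over $s$, we see that with probability at least $1/2$ over $u$ some pair $(e,\tau)$ isolates $Y$.

Hence, with probability at least $1/3$ over $u$, at least $\nu/4$ of the sets are isolated by some pair.
There are at most $L$ pairs $(e,\tau)$, so one of them isolates at least $\nu/(4L)$ sets.
It is chosen with probability at least $1/L$.
\end{proof}

This is already enough for transparent reductions.

\begin{theorem}
\label{th:transparent}
There are circuits $\varphi_n$ with $O(n^2)$ gates such that, for every transparent reduction, $\omega(X_{\varphi_n})\ge2^n/n^{O(1)}$.
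\end{theorem}

\begin{proof}
For $z\in\{0,1\}^n$, $n\ge2$, let $w(z)$ list the truth values of all conditions ``$z_s=\alpha$ and $z_t=\beta$'', where $s<t$ and $\alpha,\beta\in\{0,1\}$.
Let $\varphi_n$ accept exactly the vectors $w(z)$.
If $z''\notin\{z,z'\}$, then some condition holds for $z''$ and fails for both $z$ and $z'$.
So $w(z'')\notin[w(z),w(z')]$.

Let $Y_z$ be the set of solutions that project to $w(z)$.
By Lemma~\ref{lem:isolation}, some refinement $Z'$ of the initial region isolates $2^n/n^{O(1)}$ of these sets.
Let $Y_z\cap Z'=\{x\}$ and $Y_{z'}\cap Z'=\{y\}$, where $z\ne z'$.
Any point of $X_{\varphi_n}\cap Z'\cap[x,y]$ is a solution that projects into $[w(z),w(z')]$.
It lies in $Y_z\cup Y_{z'}$, and so it is $x$ or $y$.
By Lemma~\ref{lem:edge}, the isolated points form a clique.
\end{proof}

%
%

\section{Rectangle Covering Numbers}
\label{sec:rc}

\subsection{Background}

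The \emph{rectangle covering number} $\rc(P)$ is the least number of all-ones submatrices needed to cover the ones in the vertex-facet nonincidence matrix of $P$.
It bounds the size of extended formulations from below \cite{Yannakakis:1991, Fiorini:2013}.
Let $\mathcal R$ be a family of sets of vertices.
Suppose that, for every nonempty face and every vertex outside it, some member of $\mathcal R$ contains the vertex and is disjoint from the face.
Then $\rc(P)\le|\mathcal R|$, since each member, together with the facets disjoint from it, gives an all-ones submatrix.

Such a family can be small when all facets have few vertices~\cite{Fiorini:2013}.
Maksimenko~\cite{Maksimenko:LP} used this by perturbing a hard 0/1-polytope into a simplicial one with large coordinates.
To stay in the cube, we replace the perturbation by hashing.

\subsection{Hashing}

We need the following inequality~\cite{Bellare:1994}.
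Let $t\ge4$ be even, and let $\xi$ be a sum of $t$-wise independent random variables with values in $[0,1]$. If $\E\xi=\mu$ and $A>0$, then
\begin{equation}
\label{eq:tail}
 \Pr\bigl[|\xi-\mu|\ge A\bigr]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.
\end{equation}

\begin{theorem}
\label{th:rc}
There are sets $X_n\subseteq\{0,1\}^{6n}$ with $\rc(\conv X_n)=O(n^7)$ and a (nonuniform) parsimonious reduction with $X_\varphi=X_{|\varphi|}$.
\end{theorem}

\begin{proof}
Let $m=3n$. Identify $\{0,1\}^m$ with the field $\F_{2^m}$, and pad shorter strings with zeros.
Let $h$ be a random polynomial of degree less than $t$ over this field. Its values are uniform and $t$-wise independent.
With probability at least $3/4$, it is injective on $\{0,1\}^n$.

Let $\mathcal T$ consist of the intersections of subcubes of $\{0,1\}^m$ with hyperplanes and with open halfspaces.
There are $2^{O(m^2)}$ threshold functions of $m$ variables, so $|\mathcal T|=2^{O(n^2)}$.
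For a circuit $z$ of length $n$ and $T\in\mathcal T$, put
\[
 \xi(T)=|\{w\in\Sat(z) \mid h(w)\in T\}|,\qquad \mu(T)=2^{-m}|\Sat(z)|\,|T|.
\]
By~\eqref{eq:tail}, the inequality
\begin{equation}
\label{eq:conc}
 |\xi(T)-\mu(T)|<\mu(T)/2+16t
\end{equation}
fails with probability at most $8\cdot4^{-t}$.
So, for some $t=O(n^2)$, we can fix an $h$ that is injective on $\{0,1\}^n$ and satisfies~\eqref{eq:conc} for all $z$ and $T$.
Let $W_z=h(\Sat(z))$, with $W_z=\emptyset$ if $z$ describes no circuit, and let $X_n=X(W)$ be the set~\eqref{eq:XW}.
The map $w\mapsto(\bar z,h(w))$ makes the reduction parsimonious.

We claim that each face $V$ of $\conv W_z$ either has at most $M=64tm$ vertices or is the intersection of $W_z$ with a subcube.
Let $V\ne\emptyset$ be defined by a valid inequality $b^Ty\le\beta$, and let $B$ be the smallest subcube containing $V$. Put
\[
 T^0=\{y\in B \mid b^Ty=\beta\},\qquad T^+=\{y\in B \mid b^Ty>\beta\}.
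\]
If $T^+=\emptyset$, then $T^0$ is a subcube containing $V$. Hence $T^0=B$ and $V=W_z\cap B$.
Otherwise each point of $T^0$ has a neighbor in the cube that lies in $T^+$, and so $|T^0|\le m|T^+|$.
Since $\xi(T^+)=0$, inequality~\eqref{eq:conc} gives $\mu(T^+)<32t$.
Applying it to $T^0$, we get $|V|=\xi(T^0)<48tm+16t\le M$. The claim follows.

Take $O(M^2m)$ random subsets of $\{0,1\}^m$, each containing each point independently with probability $1/(M+1)$.
One such set contains a given point and avoids at most $M$ other given points with probability at least $1/(3M+3)$.
By the union bound, we get a family $\mathcal E$ of $O(n^7)$ sets that does this for every choice of the points.

Let $\mathcal R$ consist of the subsets of $X_n$ defined by fixing at most two coordinates,
their intersections with the set of special points,
and the sets of special points $(a,y)$ with $y\in E$, for $E\in\mathcal E$.
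Consider a face and a vertex $(a,y)$ outside it.
If the face has the first form in Lemma~\ref{lem:faces}, one coordinate separates them. For the second form there are three cases.

If $a$ differs from $\bar z$ in at least two coordinates, we fix two of them.
If $a=\bar z\oplus e_j$, we fix the coordinate $j$; when $j\in J$, we also fix a coordinate showing that $y\notin F$.
If $a=\bar z$, then the vertex is special and $y\in W_z\setminus V$.
The special points of the face are $\{\bar z\}\times V$, and by the claim $y$ is separated from $V$ by one coordinate or by a member of $\mathcal E$.
Thus $\rc(\conv X_n)\le|\mathcal R|=O(n^7)$.
\end{proof}

%
%

\section{The Main Result}
\label{sec:main}

\begin{theorem}
\label{th:main}
For every faithful reduction there is a constant $C$ such that, for all large $n$,
satisfiability of circuits of length $n$ can be decided by a Boolean circuit of size at most
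\[
 \bigl(n\,\kappa(n^C)\bigr)^{C\log^2n}.
\]
\end{theorem}

\begin{corollary}
\label{cor:main}
Consider any faithful reduction, for example a parsimonious one.
\begin{enumerate}
\item If $\kappa(\ell)\le2^{(\log\ell)^{O(1)}}$, then every language in NP has circuits of quasipolynomial size.
\item If SAT requires circuits of size $2^{n^\eps}$ for some $\eps>0$ and all large $n$, then $\kappa(\ell)\ge2^{\ell^\delta}$ for some $\delta>0$ and all large $\ell$.
\end{enumerate}
\end{corollary}

The idea is as follows. We build an instance with many classes of solutions, and then delete most of the classes at random.
If the remaining classes stayed where they were, then at a suitable density they would contain a large clique.
A reduction with small $\kappa$ must therefore move them, and to do so it must notice the deletion.
But we delete classes only by replacing some satisfiable subcircuits with unsatisfiable ones.

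The random deletion uses the polynomial designs of Nisan and Wigderson~\cite{Nisan:1994}.
The last step is a hybrid argument with advice, in the spirit of \cite{Ko:1983, Dell:2013}.
We also need a simple case of dependent random choice~\cite{Fox:2011}.
Two points of a subcube $B$ are \emph{far} if they differ in more than $\frac34\dim B$ coordinates, and \emph{close} otherwise.

\begin{lemma}
\label{lem:close}
Let $P$ be a subset of a subcube $B$, let $|P|\ge2$, and let $r\ge1$.
One can prescribe the values of $r$ coordinates (not necessarily distinct) so that the set $P_0$ of points of $P$ with these values
has size at least $2^{-r-1}|P|$ and contains at most $2^{1-r}|P_0|^2$ ordered far pairs.
\end{lemma}

\begin{proof}
Choose $r$ free coordinates of $B$ independently at random. Their values partition $P$ into at most $2^r$ nonempty cells.
A far pair lies in one cell with probability less than $4^{-r}$.
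Fix a choice for which the cells contain at most $4^{-r}|P|^2$ ordered far pairs in total.
Let the $j$th cell have $a_j$ points and $b_j$ ordered far pairs. Then
\[
 \sum_j\bigl(2^{r-1}b_j+2^{-r-1}|P|\,a_j\bigr)\le2^{-r}|P|^2\le\sum_ja_j^2.
\]
So some cell satisfies $2^{r-1}b_j+2^{-r-1}|P|\,a_j\le a_j^2$, which gives both bounds.
\end{proof}

\subsection{The instances}

Fix a faithful reduction and a large $n$.
Let $q$ be a prime with $100n^4\le q\le200n^4$.
The elements of $\F_q^2$ are called \emph{slots}.
Let $k\le n$, and let $I$ be the set of the $N=2^k$ polynomials over $\F_q$ of degree less than $k$ with coefficients 0 and 1.
For $i\in I$, let $T_i\subset\F_q^2$ be the graph of $i$. Thus
\[
 |T_i|=q,\qquad |T_i\cap T_j|<n\quad\text{for } i\ne j.
\]

Place a circuit $\psi_\sigma$ of length at most $n$ in each slot $\sigma$.
Let $\Phi$ be the circuit with inputs $i\in I$ and $(v_\sigma)_{\sigma\in\F_q^2}$ which checks that
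\[
 \psi_\sigma(v_\sigma)=1\ \text{ for all }\sigma\in T_i,\qquad v_\sigma=0\ \text{ for all }\sigma\notin T_i.
\]
Its length is at most $n^{C_0}$ for an absolute constant $C_0$, whatever $k\le n$ is.
If each $\psi_\sigma$ has at most one satisfying assignment, then $\Phi$ has one satisfying assignment $w_i$
for each $i$ such that all circuits in $T_i$ are satisfiable, and it has no others.
We write $Y_i=Y_\Phi(w_i)$.

Now we choose the parameters. Let $\bar d=n^{O(1)}$ bound the dimension $d$ for all circuits of length at most $n^{C_0}$. Put
\[
 K=\kappa(n^{C_0}),\qquad R=\lfloor\log_{4/3}\bar d\rfloor+1,\qquad r=15+\lceil2\log K\rceil.
\]
Then $R=O(\log n)$, so we may assume $2R+3\le n$.
After at most $R$ refinements of an initial region, the height is still $2^{n^{O(1)}}$.
Hence one number $L=n^{O(1)}$ is suitable in Lemma~\ref{lem:isolation} for all such regions. Put
\[
 Q=10^6K^3\cdot2^{r+3}L\cdot\bar d^{\,2},
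\]
and let $k$ be the least integer with $2^k\ge2Q^R$. Then
\begin{equation}
\label{eq:N}
 N=2^k=(nK)^{O(\log n)}.
\end{equation}
If $k>n$, exhaustive search decides satisfiability of circuits of length at most $n$ in size $N\,n^{O(1)}$, which is within the bound we want.
So we assume $k\le n$.

For a set $A$ of slots, let
\[
 S(A)=\{i\in I \mid T_i\subseteq A\}.
\]
We choose $A$ at random as follows. Take $p$ uniformly from $\{1,2^{-1},\dots,2^{-k}\}$, and include each slot independently with probability $p^{1/q}$.
The union of $t\le n$ different sets $T_i$ has between $tq-n^3/2$ and $tq$ elements.
Also $p^{-n^3/(2q)}\le2^{1/200}<1.01$.
Therefore, for a fixed $p$ and any $t\le n$ distinct indices,
\begin{equation}
\label{eq:indep}
 p^t\le\Pr\bigl[i_1,\dots,i_t\in S(A)\bigr]\le1.01\,p^t.
\end{equation}

\subsection{The test}

The test receives all the circuits $\psi_\sigma$, a set $A$, and a satisfying assignment of $\psi_\sigma$ for each $\sigma\in A$.
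So it knows a satisfying assignment $w_i$ of $\Phi$ for each $i\in S=S(A)$, and it can optimize over these classes $Y_i$.
It is not told whether the circuits outside $A$ are satisfiable.

Let $Z$ be the initial region of $\Phi$. The test performs at most $R$ rounds of the following kind, and rejects if it has not stopped by then.
All choices are uniform.

\begin{enumerate}
\item Choose a random refinement $Z'$ of $Z$. For each $i\in S$ such that $Z'$ isolates $Y_i$, let $x^i$ be the point of $Y_i\cap Z'$.
Toss a coin to decide between steps 2 and 3.
\item Choose $i,j\in I$ and $s,t\in[d]$. Reject unless $x^i$ and $x^j$ are defined. Start the next round with
\begin{equation}
\label{eq:child}
 Z=\{x\in Z'\cap[x^i,x^j] \mid x_s=x^i_s,\ x_t=x^j_t\}.
\end{equation}
This is a region with the function of $Z'$ and a smaller subcube. (Reject if the two equations contradict each other.)
\item Choose $r$ coordinates and $r$ values for them. Let $J$ be the set of $i\in S$ such that $x^i$ is defined and has these values.
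Accept if $|J|>K$ and, for all distinct $i,j\in J$, no class $Y_l$ with $l\in S\setminus\{i,j\}$ meets $Z'\cap[x^i,x^j]$.
Otherwise reject.
\end{enumerate}

To find a point of $Y_i$ in a region with subcube $B$, function $f$, and height $H$,
we maximize $f$ minus $2H+1$ times the number of violated equations of $B$.
At most $d$ further optimizations, each with one coordinate of this point flipped and fixed, tell whether the point is unique.
So the test is computed by a circuit of size $(nN)^{O(1)}$.

\begin{lemma}
\label{lem:sound}
If the circuits in $A$ are uniquely satisfiable and all the others are unsatisfiable, then the test never accepts.
\end{lemma}

\begin{proof}
In this case $Y_\Phi$ is the union of the classes $Y_i$, $i\in S$.
All regions used by the test lie in the initial region, so $X_\Phi\cap Z'\subseteq Y_\Phi$.
If the test accepts, then $X_\Phi\cap Z'\cap[x^i,x^j]=\{x^i,x^j\}$ for all distinct $i,j\in J$.
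By Lemma~\ref{lem:edge}, $\omega(X_\Phi)\ge|J|>K$. This contradicts the choice of $K$.
\end{proof}

\begin{lemma}
\label{lem:complete}
There is $\gamma=(nK)^{-O(\log^2n)}$ with the following property.
If all the circuits $\psi_\sigma$ are uniquely satisfiable, then the test accepts with probability at least $\gamma$ over $A$ and its own choices.
\end{lemma}

\begin{proof}
Now all $N$ classes $Y_i$ exist, and they do not depend on $A$.
Let $\nu(Z)$ be the number of classes that meet a region $Z$.
First we run the test with $S=I$ and describe a set of \emph{lucky} choices. Then we take $A$ at random.

\smallskip
\emph{Lucky choices.}
Consider a round that starts with a region $Z$ in a subcube $B$.
The refinement $Z'$ is lucky if it isolates at least $\nu(Z)/(4L)$ classes.
For two isolated classes $Y_i$ and $Y_j$, any other class that meets $Z'\cap[x^i,x^j]$ will be called an \emph{obstacle} to the pair.

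Suppose that some close pair $x^i,x^j$ has at least $\bar d^{\,2}\nu(Z)/Q$ obstacles.
A point $x\in[x^i,x^j]\setminus\{x^i,x^j\}$ has coordinates $s$ and $t$ with
\[
 x_s=x^i_s\ne x^j_s,\qquad x_t=x^j_t\ne x^i_t.
\]
So for one such pair $(s,t)$ the region~\eqref{eq:child} meets at least $\nu(Z)/Q$ classes.
In this case the lucky choice is step 2 with these $i,j,s,t$.
The new subcube has dimension at most $\frac34\dim B$.
The new region contains neither $x^i$ nor $x^j$, so $Y_i$ and $Y_j$ are disjoint from it and from all later regions.

This case cannot occur in all $R$ rounds.
Indeed, we would reach a subcube of dimension at most $(3/4)^R\bar d<1$, that is, a single point, which meets at least $N/Q^R\ge2$ disjoint classes.
Hence we come to a round in which $\nu(Z)\ge Q$ and every close pair has fewer than $\bar d^{\,2}\nu(Z)/Q$ obstacles.
Here the lucky choice is step 3, with the coordinates and values that Lemma~\ref{lem:close} gives for the isolated points.
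Let $J_0$ be the resulting set of indices. Then
\begin{itemize}
\item[(a)] $|J_0|\ge\nu(Z)/(2^{r+3}L)\ge10^6K^3$;
\item[(b)] $J_0$ contains at most $2^{1-r}|J_0|^2$ ordered far pairs;
\item[(c)] each close pair in $J_0$ has at most $|J_0|/(10^6K^3)$ obstacles.
\end{itemize}
Let $I_0$ be the set of indices chosen in step 2 of the earlier rounds.
We have $|I_0|\le2R$. The classes with indices in $I_0$ miss the last region, so they are neither members of $J_0$ nor obstacles.

By Lemma~\ref{lem:isolation}, all choices are lucky with probability at least
\[
 \gamma_0=(6LN^2\bar d^{\,2})^{-R}(2\bar d)^{-r}.
\]

\smallskip
\emph{The random set $A$.}
Fix a lucky sequence of choices.
By (a), there is an admissible value of $p$ for which $\lambda=p|J_0|$ satisfies $20K\le\lambda<40K$.
It is chosen with probability $1/(k+1)$.
By~\eqref{eq:indep}, the event $I_0\subseteq S(A)$ then has probability at least $N^{-2R}$.
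We condition on both events.
The test with $S=S(A)$ now passes through the same regions as before and ends with $J=J_0\cap S$.
By~\eqref{eq:indep}, any $t\le3$ distinct indices outside $I_0$ belong to $S$ with conditional probability between $0.99\,p^t$ and $1.01\,p^t$.

There are three ways for the test to reject.

First, it may happen that $|J|\le K$. We have $\E|J|\ge0.99\lambda$ and
\[
 \E|J|^2\le1.01(\lambda^2+\lambda)\le1.061\lambda^2.
\]
So the variance is at most $0.081\lambda^2$.
Since $K\le0.05\lambda$, Chebyshev's inequality bounds the probability by $0.081/0.94^2<0.1$.

Second, $J$ may contain a far pair. By (b), the probability is at most
\[
 1.01\cdot2^{1-r}\lambda^2\le1.01\cdot2^{-14}\cdot40^2<0.1.
\]

Third, $J$ may contain a close pair with an obstacle whose index is in $S$. By (c), the probability is at most
\[
 1.01\,\lambda^3/(10^6K^3)\le1.01\cdot40^3/10^6<0.1.
\]

If none of these happens, the test accepts. So it accepts with probability at least
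$0.7\,\gamma_0N^{-2R}/(k+1)$.
By~\eqref{eq:N}, this is $(nK)^{-O(\log^2n)}$.
\end{proof}

The test makes $O(R)$ uniform choices, counting a tuple as one choice.
A choice among $M$ alternatives can be made with $\lceil\log M\rceil$ random bits, rejecting if the result is out of range.
This costs a factor $2^{O(R)}$ in $\gamma$.
So both lemmas hold for a test that reads its choices from one string of random bits.

\subsection{Proof of Theorem~\ref{th:main}}

Let $U$ be any nonempty set of uniquely satisfiable circuits of length at most $n$, and put $\eta=\gamma/(4q^2)$.
We first construct a small circuit that rejects all unsatisfiable circuits of length at most $n$ and accepts at least $2\eta|U|$ members of $U$.

Fill the slots with independent uniform members of $U$.
By Lemma~\ref{lem:complete} and averaging, we can fix the set $A$ and the random bits of the test so that it accepts with probability at least $\gamma$.
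Let $\sigma_1,\dots,\sigma_t$ be the slots outside $A$, where $t\le q^2$.
Put fixed unsatisfiable circuits of length at most $n$ in $\sigma_1,\dots,\sigma_j$, and fill all other slots at random from $U$.
Let $\pi_j$ be the largest probability of acceptance that can be obtained in this way.
Then $\pi_0\ge\gamma$, and $\pi_t=0$ by Lemma~\ref{lem:sound}. Hence for some $j$
\[
 \pi_{j-1}\ge\pi_j+4\eta.
\]

Fix circuits in $\sigma_1,\dots,\sigma_{j-1}$ that attain $\pi_{j-1}$.
For a circuit $\psi$ of length at most $n$, let $P(\psi)$ be the probability of acceptance when $\psi$ is put in $\sigma_j$ and the remaining slots are filled at random from $U$.
If $\psi$ is unsatisfiable, then $P(\psi)\le\pi_j$.
The average of $P$ over $U$ is $\pi_{j-1}$. Therefore $P(\psi)\ge\pi_j+2\eta$ for at least $2\eta|U|$ members $\psi$ of $U$.

By Hoeffding's inequality and the union bound, there is a list of $O(n/\eta^2)$ fillings of the remaining slots
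such that, for every $\psi$ of length at most $n$, the frequency of acceptance on the list differs from $P(\psi)$ by less than $\eta$.
We hardwire this list, together with the satisfying assignments for the slots in $A$.
Since $\sigma_j\notin A$, the test needs no satisfying assignment of $\psi$.
Our circuit computes the frequency and accepts if it is at least $\pi_j+\eta$.
It has the required properties, and its size is $(nN/\gamma)^{O(1)}$.

Start with the set $U$ of all uniquely satisfiable circuits of length at most $n$, remove the accepted ones, and repeat.
After $O(n/\eta)$ steps nothing is left.
The disjunction of the circuits obtained accepts all uniquely satisfiable inputs and rejects all unsatisfiable ones. Its size is
\[
 (nN/\gamma)^{O(1)}=\bigl(n\,\kappa(n^{C_0})\bigr)^{O(\log^2n)}.
\]

Finally, we use the theorem of Valiant and Vazirani~\cite{Valiant:1986}.
It gives a randomized polynomial-time map on circuits of length $n$ that preserves unsatisfiability
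and turns a satisfiable circuit into a uniquely satisfiable one with probability $\Omega(1/n)$.
By the union bound, there are $O(n^2)$ random strings such that each satisfiable circuit of length $n$ becomes uniquely satisfiable for at least one of them.
Apply the circuit constructed above, for length $n^{O(1)}$, to all these images, and take the disjunction.
This decides SAT within the stated size. \qed

\medskip

Corollary~\ref{cor:main} follows by substitution, since SAT is NP-complete and $\kappa$ is nondecreasing.
Recall also that a direct type algorithm for $X$, in the sense of Bondarenko, needs at least $\omega(X)-1$ comparisons \cite{Bondarenko:1995, Maksimenko:LP}.
So our results give superpolynomial lower bounds in that model for all transparently NP-hard 0/1 problems
and, unless NP has quasipolynomial circuits, for all faithfully NP-hard ones.

\section{Concluding Remarks}

Theorem~\ref{th:main} uses the possibility to optimize over one class of solutions, whereas Theorem~\ref{th:transparent} allows arbitrary classes.
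Is there a common generalization?
More precisely, does Corollary~\ref{cor:main} hold if we can only find one point of $Y_\varphi(w)$ from $w$, and recover $w$ from any point of $Y_\varphi(w)$?
We also do not know whether a polynomial bound on $\kappa$ for a faithful reduction implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For unrestricted reductions, Theorem~\ref{th:small} gives hard problems whose clique number is at most linear in $d$.
The case of a constant clique number remains open.
Is it true that, for each fixed $K$, optimization over every $X\subseteq\{0,1\}^d$ with $\omega(X)\le K$ has circuits of polynomial size?

%
%

\end{document}
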